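\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}{\bf Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}[section]
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}

\baselineskip=17pt

\title[Saddle points without relaxed controls]
{Continuous-time Zero-Sum Games with Stopping and Control: Saddle Points without Relaxed Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the discounted zero-sum game in which two players control, and may stop, a continuous-time Markov chain with countably many states, compact action sets and unbounded rates. The players observe the chain but not each other's actions. The known saddle points use relaxed controls, which average the rates over the actions. Under continuity and growth hypotheses implied by the earlier ones, we recover these saddle points and show that the value does not change when the players must use ordinary controls, chosen by private lottery. A saddle point in ordinary controls exists for all admissible pay-offs if and only if the exit rate from every state is additive in the two actions. In that case one change of action between jumps is enough. For a given game with finite action sets and unique optimal mixed actions, a player has an optimal ordinary strategy if and only if certain explicit bilinear forms are symmetric and positive semidefinite. Otherwise her least possible loss is of exact order $1/N$ when her state-dependent switching rates are multiplied by $N$.
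\end{abstract}

\maketitle

\section{INTRODUCTION}

This article concerns a discounted zero-sum game played on a continuous-time Markov chain with countable state space and unbounded rates. Each player observes the chain, influences it through her actions, and may end the game. Pal and Saha \cite{PS} proved, under two Lyapunov conditions, that a value exists, that it is the only solution of a system of inequalities with two obstacles, and that there is a stationary saddle point. As is customary, their controls are \emph{relaxed}: a mixed action enters the model by averaging the rates. This amounts to an independent draw at every instant, which no measurable action process provides. A player who uses one action at a time is in a different position, because the absence of a jump tells her opponent something about the action she is holding. We call her strategy \emph{ordinary}, and we ask whether the theorem of \cite{PS} holds with ordinary strategies.

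We assume compact action sets, continuous data, a growth bound and a condition of Reuter's type; see (B1) and (B2) below. Our main result, Theorem \ref{main}, contains the theorem of \cite{PS} and adds the following.
\begin{itemize}
\item The value is also the value in ordinary strategies. Redrawing the action at rate at most $N\Lambda(i)$ in state $i$, for an explicit function $\Lambda$, loses at most $1/N$ from every initial state.
\item An exact saddle point in ordinary strategies exists for all admissible pay-offs if and only if the total exit rate from each state is a function of one player's action plus a function of the other's. Each player then needs at most one change of action between consecutive jumps. The rewards and the individual transition rates need not be additive.
\item For a given game with finite action sets and unique optimal mixed actions, we determine exactly when a player has an optimal ordinary strategy. When she has none, the order $1/N$ cannot be improved.
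\end{itemize}
We do not obtain a criterion for an individual game when the action sets are infinite or the optimal mixed actions are not unique.

Stopping games go back to Dynkin \cite{Dy}. For games with control alone and unbounded rates see \cite{GH}, and for control together with stopping in discrete time see \cite{GR, FG}. The strongest result we know for the present model is due to Guo and Zheng \cite{GZ}. They extend \cite{PS} to signed pay-offs, unordered obstacles and history-dependent controls, still with two Lyapunov functions and relaxed controls. Our hypotheses follow from those of either paper (Remark \ref{compare}). Weakening a second Lyapunov condition in this way is an idea from the one-controller theory \cite{BS}, and the corresponding part of our proof is a standard verification. The main contribution lies in the statements about exact optimality of ordinary strategies and in the lower bound.

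With one controller, relaxed controls can be replaced by implementable ones without loss; see Feinberg \cite{Fe} and Piunovskiy \cite{Pi1, Pi2}. We borrow the device of redrawing actions at Poisson times from \cite{Pi1}. For games it is well known that frequent independent randomization approximates the relaxed value, see \cite{Ne, So} for finite chains and \cite{BLQ} for differential games. These are limit theorems, and they do not say when the value is attained. Two further ideas come from control theory. Our sufficiency proof uses a storage function in the sense of Willems \cite{Wi}, and the variation that forces our bilinear form to be symmetric is modelled on Goh's condition for singular controls \cite{Go}.

Section 2 describes the game. Section 3 reduces it to a single sojourn, analyses that sojourn and ends with the main theorem. Section 4 treats a queue with a jammer.

\section{Game Formulation}

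The model is $\{S,(U_i,V_i)_{i\in S},q,r,\psi_1,\psi_2\}$, together with a discount rate $\alpha>0$. The state space $S$ is countable. The metric spaces $U_i$ and $V_i$ are the action sets of player $I$ and player $II$ in state $i$. The transition rates $q(j|i,a,b)$ are Borel in $(a,b)$ and satisfy

\noindent{\bf (i)} $q(j|i,a,b)\ge0$ for $j\neq i$;

\noindent{\bf (ii)} $\sum_{j}q(j|i,a,b)=0$;

\noindent{\bf (iii)} $q(i):=\sup_{a,b}\sum_{j\ne i}q(j|i,a,b)<\infty$.

\noindent The reward rate $r(i,a,b)$ is real valued and Borel in $(a,b)$. The stopping pay-offs $\psi_1,\psi_2$ are real functions on $S$, and no order between them is assumed. Put
\[
k_i(a,b)=\alpha+\sum_{j\neq i}q(j|i,a,b),\qquad \kappa_i=\alpha+q(i).
\]
We say that the exit rate at $i$ is \emph{additive} on a product set if $k_i(a,b)=k'(a)+k''(b)$ on that set for some functions $k',k''$. Functions of $(a,b)$ are extended bilinearly to finite signed measures, and a point is identified with its Dirac measure.

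A \emph{path} of player $I$ in state $i$ is a Borel map $x:[0,\infty)\to\mathcal P(U_i)$. It is \emph{ordinary} if it takes values in $U_i$. A history $(i_0,s_1,i_1,\dots,s_n,i_n)$ lists the states and holding times observed up to the $n$th jump. A \emph{plan} assigns to each history, measurably, a path in state $i_n$ and a time $\theta\in[0,\infty]$ after which the player will stop if no jump has occurred. A \emph{strategy} is a plan that depends, jointly measurably, on a private random variable. It is \emph{ordinary} if all its paths are ordinary. The same definitions apply to player $II$, and the private variables of the two players are independent. Every stopping time of the natural filtration of a non-explosive chain is described by such times $\theta$ \cite[Appendix A2]{Br}. Hence the strategies of \cite{PS, GZ} are included.

Suppose the chain has just entered $i$ and the players choose $(x,\theta_1)$ and $(y,\theta_2)$. At elapsed time $t$ the chain jumps to $j$ with intensity $q(j|i,x_t,y_t)$, and player $I$ pays player $II$ at rate $r(i,x_t,y_t)$. If there is no jump by time $\theta_1\wedge\theta_2<\infty$, the game ends with the payment $\psi(i)$, where $\psi=\psi_1$ if $\theta_1<\theta_2$ and $\psi=\psi_2$ otherwise. Let $X_t$ be the state, $U^c_t$ and $V^c_t$ the controls in use, $0=T_0,T_1,\dots$ the jump times, $T_\infty=\lim T_n$, and $\Theta$ the time at which the game is stopped. The pay-off of a pair of strategies is
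\[
J(i,\pi^1,\pi^2)=E_i\Big[\int_0^{\Theta\wedge T_\infty}e^{-\alpha t}r(X_t,U^c_t,V^c_t)\,dt+e^{-\alpha\Theta}\psi(X_\Theta)1_{\{\Theta<\infty\}}\Big].
\]
We shall see that it is finite under the following condition.

\noindent{\bf Assumption (B1):} There is $W:S\to[1,\infty)$ such that

\noindent{\bf (i)} $|\psi_1|\le W$, $|\psi_2|\le W$, and for all $i,a,b$,
\[
|r(i,a,b)|+\sum_jq(j|i,a,b)W(j)\le\alpha W(i);
\]

\noindent{\bf (ii)} for every choice of actions $(a_i,b_i)\in U_i\times V_i$, $i\in S$, the only function $w$ with $0\le w\le W$ and $\sum_jq(j|i,a_i,b_i)w(j)=\alpha w(i)$ for all $i$ is $w=0$.

For constant $W$, part (ii) is Reuter's non-explosion criterion \cite{Re} for each pair of pure stationary controls.

Player $I$ minimizes $J$ and player $II$ maximizes it. The game has the \emph{value} $u$ if
\[
\inf_{\pi^1}\sup_{\pi^2}J(i,\pi^1,\pi^2)=\sup_{\pi^2}\inf_{\pi^1}J(i,\pi^1,\pi^2)=u(i)\quad\text{for all }i\in S.
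\]
The \emph{loss} of $\pi^1$ from $i$ is then $\sup_{\pi^2}J(i,\pi^1,\pi^2)-u(i)$, and that of $\pi^2$ is $u(i)-\inf_{\pi^1}J(i,\pi^1,\pi^2)$. A strategy is \emph{$\varepsilon$-optimal} if its loss is at most $\varepsilon$ from every state, and \emph{optimal} if it is $0$-optimal. A pair of optimal strategies is a \emph{saddle point equilibrium}.

Finally, a random ordinary path has \emph{switching rate at most $N$} if it is piecewise constant and, for every $t$, its expected number of changes in $[0,t]$ is at most $N(1+t)$.

\section{Existence of Value and Saddle Point Equilibrium}

Throughout this section we assume (B1) and the usual compactness and continuity.

\noindent{\bf Assumption (B2):} For all $i,j\in S$,

\noindent{\bf (i)} $U_i$ and $V_i$ are compact;

\noindent{\bf (ii)} $r(i,a,b)$ and $q(j|i,a,b)$ are continuous in $(a,b)$;

\noindent{\bf (iii)} $\sum_lq(l|i,a,b)W(l)$ is continuous in $(a,b)$.

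By Dini's theorem the series in (iii) converges uniformly. So for $|\phi|\le W$ the function
\[
M_i^\phi(a,b)=r(i,a,b)+\sum_jq(j|i,a,b)\phi(j)-\alpha\phi(i)
\]
is continuous. By the minimax theorem \cite{Fa} the one-shot game $M_i^\phi$ has a value $\val M^\phi_i$ in mixed actions, and both players have optimal mixed actions. The dynamic programming inequalities are
\begin{align}\label{dpi}
&\psi_2(i)\le\phi(i)\le\max\{\psi_1(i),\psi_2(i)\},&&\nonumber\\
&\val M_i^\phi\le0&&\text{if }\phi(i)<\psi_1(i),\\
&\val M_i^\phi\ge0&&\text{if }\phi(i)>\psi_2(i).\nonumber
\end{align}
When $\psi_2<\psi_1$ these are the inequalities of \cite{PS}.

\begin{prop}\label{exist}
The system \eqref{dpi} has a solution.
\end{prop}

\begin{proof}
The operator
\[
I\phi(i)=\phi(i)+\frac{\val M_i^\phi}{\kappa_i}
=\frac1{\kappa_i}\val\Big[r(i,\cdot)+\sum_{j\ne i}q(j|i,\cdot)\phi(j)+(\kappa_i-k_i)\phi(i)\Big]
\]
is monotone. Hence $\phi\mapsto\max\{\psi_2,\min\{\psi_1,I\phi\}\}$ is a monotone map of the complete lattice $\{|\phi|\le W\}$ into itself. By Tarski's theorem it has a fixed point $\phi$, and the first line of \eqref{dpi} holds. If $\phi(i)<\psi_1(i)$ then $I\phi(i)\le\phi(i)$, and if $\phi(i)>\psi_2(i)$ then $I\phi(i)\ge\phi(i)$.
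\end{proof}

Fix a solution $u$, write $M_i=M_i^u$, and let $\|M_i\|$ be its supremum norm. Let $\mu_i$ and $\nu_i$ be optimal mixed actions in $M_i$. For a sojourn in state $i$ with choices $(x,\theta_1)$, $(y,\theta_2)$ and $\theta=\theta_1\wedge\theta_2$, put
\begin{equation}\label{GD}
\begin{split}
G(t)&=\exp\Big(-\int_0^tk_i(x_s,y_s)\,ds\Big),\\
D&=\int_0^\theta G(t)M_i(x_t,y_t)\,dt+G(\theta)\big(\psi(i)-u(i)\big),
\end{split}
\end{equation}
with $G(\infty)=0$.

A \emph{renewal strategy} of player $I$ stops at once in the states where $u\ge\psi_1$. On entering any other state it sets $\theta_1=\infty$ and draws a fresh independent path, whose law depends only on that state. A renewal strategy of player $II$ is defined in the same way, with stopping set $\{u=\psi_2\}$.

\begin{prop}\label{sum}
Let $E_n$ be the event that $T_n<\infty$ and the game has not been stopped before $T_n$. Let $D_n$ be the quantity $D$ for the sojourn that starts at $T_n$. For all strategies,
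\begin{equation}\label{tele}
J(i,\pi^1,\pi^2)-u(i)=\sum_{n\ge0}E_i\big[1_{E_n}e^{-\alpha T_n}D_n\big].
\end{equation}
Moreover, let $\varepsilon\ge0$ and let $\pi^1$ be a renewal strategy whose random path $x$ in each state $i$ with $u(i)<\psi_1(i)$ satisfies
\begin{equation}\label{local}
E\int_0^\theta G(t)\big[M_i(x_t,y_t)-\alpha\varepsilon\big]dt\le0
\end{equation}
for all deterministic paths $y$ and all $\theta\in[0,\infty]$. Then $J(\cdot,\pi^1,\pi^2)\le u+\varepsilon$ for every $\pi^2$. The symmetric statement holds for player $II$.
\end{prop}

\begin{proof}
For $0\le f\le W$ let
\[
Pf(i)=\max_{a,b}\frac{1}{k_i(a,b)}\sum_{j\ne i}q(j|i,a,b)f(j).
\]
By (B1)(i), $PW\le W$, so $P^nW$ decreases to a function $w$. Dini's theorem gives $w=Pw$. Choosing maximizing actions and applying (B1)(ii), we get $w=0$.

Fix the private variables. Given the history, the expected discounted pay-off of a sojourn in $i$, with terminal reward $f$ after the jump, is
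\[
\int_0^\theta G(t)\Big[r(i,x_t,y_t)+\sum_{j\ne i}q(j|i,x_t,y_t)f(j)\Big]dt+G(\theta)\psi(i).
\]
Since $\int_0^\theta Gk_i\,dt=1-G(\theta)$, this equals $u(i)+D$ when $f=u$. It is at most $W(i)$ when $r,\psi,f$ are replaced by $|r|,|\psi|,W$. For $0\le f\le W$, the term containing $f$ is at most $Pf(i)$. By iteration, $E_i[1_{E_n}e^{-\alpha T_n}W(X_{T_n})]\le P^nW(i)$, and the same bound holds for the expected absolute discounted payments from $T_n$ onwards. Thus $J$ is finite, and the sum of the first $n$ terms in \eqref{tele} differs from $J-u(i)$ by at most $2P^nW(i)$. Averaging over the private variables and letting $n\to\infty$ proves \eqref{tele}.

For the second claim we may fix the private variable of player $II$. Where player $I$ stops, $D_n\le0$ because $u\ge\psi_1$ and $u\ge\psi_2$. Elsewhere the last term of $D_n$ is non-positive, and the fresh path is independent of the history. Hence \eqref{local} bounds the conditional mean of $D_n$ by that of $\alpha\varepsilon\int_0^\theta G\,dt$. The latter integral is the expected discounted length of the sojourn, so the sum in \eqref{tele} is at most $\alpha\varepsilon\int_0^\infty e^{-\alpha t}dt=\varepsilon$. For player $II$, $D_n=0$ where she stops, and $u\le\psi_1$ elsewhere, so the same argument applies.
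\end{proof}

The next four propositions concern a single state $i$, and we drop that index. The first three are stated for player $I$. Exchanging the players and replacing $M$ by $-M$ gives the versions for player $II$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the data at this state.

\begin{prop}\label{one}
Suppose that $\val M\le0$ and $k(a,b)=k'(a)+k''(b)$ on $U\times V$. Then there is a random ordinary path with at most one change of action that satisfies \eqref{local} with $\varepsilon=0$.
\end{prop}

\begin{proof}
Let $\bar k=\int k'd\mu$ and $c=\int(k'-\bar k)^+d\mu=\int(\bar k-k')^+d\mu$. Draw $A_0$ from $\mu$. If $k'(A_0)\ge\bar k$, keep this action. Otherwise wait an exponential time of rate $\bar k-k'(A_0)$, draw a new action from $c^{-1}(k'-\bar k)^+\mu$, and keep it. When $c=0$ there is almost surely no change. For bounded Borel $f$, splitting according to whether the change has occurred gives
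\begin{align*}
E\Big[e^{-\int_0^tk'(A_s)ds}f(A_t)\Big]
&=\int e^{-t\max\{k',\bar k\}}f\,d\mu
+\int\!\!\int_0^te^{-\bar ks}e^{-k'(t-s)}ds\,(k'-\bar k)^+f\,d\mu\\
&=\int e^{-t\max\{k',\bar k\}}f\,d\mu+\int_{\{k'>\bar k\}}\big(e^{-t\bar k}-e^{-tk'}\big)f\,d\mu\\
&=e^{-t\bar k}\int f\,d\mu ,
\end{align*}
where $k'(t-s)$ is the product of $k'$ and $t-s$. Therefore
\[
E[G(t)M(A_t,y_t)]=\exp\Big(-t\bar k-\int_0^tk''(y_s)ds\Big)M(\mu,y_t)\le0.\qedhere
\]
\end{proof}

Without additivity, the law of the current action given that no jump has occurred depends on the opponent's path. The following forms measure whether she can profit from this. For a finite set $F$ let $\mathcal T(F)$ be the space of signed measures on $F$ with total mass zero. For signed measures $\eta,\eta'$ on $V$ and $\xi,\xi'$ on $U$, define
\begin{equation}\label{Gamma}
\begin{split}
\Gamma^1(\eta,\eta')&=\int k(a,\eta)M(a,\eta')\,\mu(da),\\
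\Gamma^2(\xi,\xi')&=-\int k(\xi,b)M(\xi',b)\,\nu(db).
\end{split}
\end{equation}
When $U$ and $V$ are finite and $\val M=0$, let $V^0=\{b:M(\mu,b)=0\}$ and $U^0=\{a:M(a,\nu)=0\}$, and consider the conditions

\noindent{\bf (P1)} $\Gamma^1$ is symmetric and positive semidefinite on $\mathcal T(V^0)$;

\noindent{\bf (P2)} $\Gamma^2$ is symmetric and positive semidefinite on $\mathcal T(U^0)$.

For $\lambda\ge4\kappa$ let $A^\lambda$ be the following random ordinary path. Its initial action has law $\mu$. While the action is $a$, it is replaced by an independent draw from $\mu$ at rate
\[
\rho(a)=\lambda+\kappa-k(a,\nu)\in[\lambda,\lambda+\kappa].
\]

\begin{prop}\label{redraw}
{\rm (a)} For every path $y$ and every $t$,
\[
E[G(t)M(A^\lambda_t,y_t)]\le\big(\val M+4\kappa\|M\|/\lambda\big)\,E[G(t)].
\]
{\rm (b)} Suppose that $U$ and $V$ are finite, $\val M=0$, $\mu$ is the only optimal mixed action of player $I$, and {\rm (P1)} holds. Then, for all large $\lambda$, $A^\lambda$ satisfies \eqref{local} with $\varepsilon=0$.
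\end{prop}

\begin{proof}
(a) Decomposing at the last draw before $t$, we get $E[G(t);A^\lambda_t\in da]=z_t(a)\mu(da)$, where
\[
z_t(a)=e^{-\int_0^t(k(a,y_v)+\rho(a))dv}+\int_0^t\Big(\int\rho z_s\,d\mu\Big)e^{-\int_s^t(k(a,y_v)+\rho(a))dv}ds .
\]
Let $\bar z_t=\int z_td\mu=E[G(t)]$ and $p_t=z_t/\bar z_t$. For almost every $t$,
\[
\dot z_t=-(k(\cdot,y_t)+\rho)z_t+\int\rho z_t\,d\mu,\qquad \dot{\bar z}_t=-k(p_t\mu,y_t)\bar z_t.
\]
Put $\lambda_t=\int\rho p_td\mu\in[\lambda,\lambda+\kappa]$. By the choice of $\rho$,
\begin{equation}\label{filter}
\dot p_t(a)=\lambda_t(1-p_t(a))-\big[k(a,y_t-\nu)-k(p_t\mu,y_t-\nu)\big]p_t(a),\qquad p_0=1.
\end{equation}
The bracket is at most $2\kappa$ in absolute value. Hence $\frac d{dt}|p_t-1|\le-(\lambda-2\kappa)|p_t-1|+2\kappa$, and so
\begin{equation}\label{close}
|p_t(a)-1|\le4\kappa/\lambda .
\end{equation}
Since $E[G(t)M(A^\lambda_t,y_t)]=\bar z_tM(p_t\mu,y_t)$ and $M(\mu,y_t)\le\val M$, part (a) follows.

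(b) Optimality gives $\supp\nu\subset V^0$ and $M(a,\nu)=0$ for $a\in\supp\mu$. Let $\mathcal L$ be the space of functions on $\supp\mu$ with $\mu$-mean zero, with the inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ of $L^2(\mu)$. Let $\Pi f=f-\int fd\mu$. Define $\mathsf K,\mathsf M:\mathcal T(V^0)\to\mathcal L$ by
\[
\mathsf K\eta=\Pi k(\cdot,\eta),\qquad\mathsf M\eta=M(\cdot,\eta).
\]
Then $\Gamma^1(\eta,\eta')=\langle\mathsf K\eta,\mathsf M\eta'\rangle$.

Uniqueness of $\mu$ implies that $\mathsf M$ is onto. Indeed, let $\ell\in\mathcal L$ be orthogonal to its range. Then $M(\ell\mu,b)$ is constant on $V^0$, and averaging with $\nu$ shows that the constant is $0$. As $M(\mu,b)<0$ off $V^0$, the mixed action $(1+s\ell)\mu$ is optimal for small $s$. Hence $\ell=0$.

If $\mathsf M\eta=0$, symmetry gives $\langle\mathsf K\eta,\mathsf M\eta'\rangle=0$ for all $\eta'$, so $\mathsf K\eta=0$. Thus $\mathsf K=R\,\mathsf M$ for a linear map $R$ of $\mathcal L$, which by (P1) is self-adjoint and positive semidefinite. Write $\ell=\ell^1+\ell^0$ with $\ell^1$ in the range and $\ell^0$ in the kernel of $R$. Let $R^{-1}$ be the inverse of $R$ on its range, and take $c>0$ with $\langle R^{-1}\ell^1,\ell^1\rangle\ge c|\ell^1|^2$.

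Fix $y$, and put
\[
g_t=y_t(V\setminus V^0),\quad\eta_t=y_t|_{V^0}-(1-g_t)\nu,\quad v_t=\mathsf M\eta_t,\quad \ell_t=\Pi\log p_t .
\]
Then $|v_t|\le2\|M\|$, and $y_t-\nu-\eta_t$ has total variation at most $2g_t$. For $\lambda\ge8\kappa$, \eqref{close} gives $|\ell_t|\le C/\lambda$. Since $p_t=e^{\ell_t}/\int e^{\ell_t}d\mu$, we have $p_t^{\pm1}=1\pm\ell_t+O(|\ell_t|^2)$. Dividing \eqref{filter} by $p_t$ and applying $\Pi$, we obtain
\begin{equation}\label{ell}
\dot\ell_t=-\lambda_t\ell_t-Rv_t+O\big(\lambda|\ell_t|^2+g_t\big),\qquad\ell_0=0 .
\end{equation}
By \eqref{close} there is $\delta>0$ such that $M(p_t\mu,b)\le-\delta$ for all $b\notin V^0$ and all large $\lambda$. Also $M(p_t\mu,\nu)=0$. Hence
\begin{equation}\label{gain}
M(p_t\mu,y_t)\le\langle p_t,v_t\rangle-\delta g_t\le\langle\ell^1_t,v_t\rangle+2\|M\|\,|\ell^0_t|+C|\ell_t|^2-\delta g_t .
\end{equation}

Consider the storage function
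\[
\mathcal E_t=\tfrac12\langle R^{-1}\ell^1_t,\ell^1_t\rangle+\frac{2\|M\|+1}{\lambda}\,|\ell^0_t| .
\]
It is non-negative, absolutely continuous, and zero at $t=0$. From \eqref{ell} and $|\ell_t|\le C/\lambda$, for almost every $t$,
\begin{align*}
\frac d{dt}\tfrac12\langle R^{-1}\ell^1_t,\ell^1_t\rangle&\le-c\lambda|\ell^1_t|^2-\langle\ell^1_t,v_t\rangle+C|\ell_t|^2+Cg_t/\lambda,\\
\frac1\lambda\frac d{dt}|\ell^0_t|&\le-|\ell^0_t|+C|\ell_t|^2+Cg_t/\lambda .
\end{align*}
Combine these with \eqref{gain} and use $|\ell_t|^2\le|\ell^1_t|^2+C|\ell^0_t|/\lambda$. This gives
\[
M(p_t\mu,y_t)+\dot{\mathcal E}_t\le-(c\lambda-C)|\ell^1_t|^2-(1-C/\lambda)|\ell^0_t|-(\delta-C/\lambda)g_t .
\]
The right side is non-positive once $\lambda$ exceeds a threshold that does not depend on $y$. As $\bar z$ is decreasing, for finite $\theta$ we get
\[
\int_0^\theta\bar z_tM(p_t\mu,y_t)\,dt\le-\int_0^\theta\bar z_t\dot{\mathcal E}_t\,dt=-\bar z_\theta\mathcal E_\theta+\int_0^\theta\dot{\bar z}_t\mathcal E_t\,dt\le0 .
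\]
The case $\theta=\infty$ follows by dominated convergence.
\end{proof}

The converse covers every measurable ordinary path, however irregular, and the action sets need not be finite. Below, $G^y$ denotes the function $G$ of \eqref{GD} for the pair of paths $(A,y)$.

\begin{prop}\label{lower}
Suppose that $\val M=0$, that $\mu$ is the only optimal mixed action of player $I$, and that $\nu$ has finite support $F$. Suppose that on $\mathcal T(F)$ the form $\Gamma^1$ is not symmetric, or is not positive semidefinite. Fix $d>0$. For a random ordinary path $A$ and a random time $\theta\in[0,\infty]$, put
\[
\Phi(y)=E\Big[\int_0^\theta G^y(t)M(A_t,y_t)\,dt+d\,G^y(\theta)\Big],\qquad
\varepsilon=\sup_{y\ \mathrm{ordinary}}\Phi(y).
\]
Then $\varepsilon>0$. Moreover, there is $c>0$, independent of $A$, $\theta$ and $N\ge1$, such that $\varepsilon\ge c/N$ whenever $A$ has switching rate at most $N$.
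\end{prop}

\begin{proof}
\emph{Step 1: $\Phi(y)\le\varepsilon$ for every path $y$.} By the chattering lemma \cite[Theorem IV.2.6]{Wa}, applied on each unit interval, there are ordinary paths $y^n$ with $\int_0^tf(s,y^n_s)ds\to\int_0^tf(s,y_s)ds$ for all $t$ and all bounded $f(s,b)$ that are measurable in $s$ and continuous in $b$. For each realization of $(A,\theta)$, apply this first to $k(A_s,b)$ and then to $1_{\{s<\theta\}}G^y(s)M(A_s,b)$. All the functions $G^{y^n}(t)$ are at most $e^{-\alpha t}$, so dominated convergence gives $\Phi(y^n)\to\Phi(y)$. Since $M(\cdot,\nu)\ge0$, we also have $\varepsilon\ge\Phi(\nu)\ge0$.

\emph{Step 2: a test variation.} There is a step function $\eta:[0,1)\to\mathcal T(F)$ with
\[
\gamma:=-\iint_{0<s<t<1}\Gamma^1(\eta_s,\eta_t)\,ds\,dt>0 .
\]
If $\Gamma^1(\zeta,\zeta)<0$ for some $\zeta$, take $\eta\equiv\zeta$. Otherwise there are $\zeta,\zeta'$ with $\Gamma^1(\zeta,\zeta')<\Gamma^1(\zeta',\zeta)$. Let $\eta$ equal $\zeta,\zeta',-\zeta,-\zeta'$ on successive quarters of $[0,1)$; then $\gamma=[\Gamma^1(\zeta',\zeta)-\Gamma^1(\zeta,\zeta')]/16$. After scaling $\eta$ we may assume that $\nu\pm\eta_s$ are probability measures. The function
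\[
\beta(a)=-\iint_{0<s<t<1}k(a,\eta_s)M(a,\eta_t)\,ds\,dt
\]
is continuous, and $\int\beta\,d\mu=\gamma$.

\emph{Step 3: the occupation measure.} Let $m(da)=E\int_0^\theta G^\nu(t)1_{\{A_t\in da\}}dt$. We claim that there are $\varepsilon_0,c_0>0$, independent of $(A,\theta)$, such that
\begin{equation}\label{occ}
\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad\int\beta\,dm\ge c_0 .
\end{equation}
Let $\varepsilon\le\min\{1,d/2\}$. From $\Phi(\nu)\le\varepsilon$ we get $E[G^\nu(\theta)]\le1/2$. Since $k(m,\nu)=1-E[G^\nu(\theta)]$, it follows that $m(U)\ge1/(2\kappa)$. For $b\in V$ and $s\in(0,1]$, the constant path $y=(1-s)\nu+s\delta_b$ satisfies $|G^y(t)-G^\nu(t)|\le s\kappa te^{-\alpha t}$. Dropping non-negative terms from $\Phi(y)$ gives
\[
\varepsilon\ge sM(m,b)-Cs^2 .
\]
So $\hat m=m/m(U)$ satisfies $\max_bM(\hat m,b)\le C\sqrt\varepsilon$. The set $\{x\in\mathcal P(U):\int\beta\,dx\le\gamma/2\}$ is compact and contains no optimal mixed action. On it, $\max_bM(x,b)$ is therefore bounded below by a positive constant. For small $\varepsilon$ the measure $\hat m$ lies outside this set, which proves \eqref{occ} with $c_0=\gamma/(4\kappa)$.

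\emph{Step 4: random signs.} Let $0<\Delta\le\min\{1,\alpha/\kappa^2\}$, and divide time into blocks $[n\Delta,(n+1)\Delta)$. For $t$ in the $n$th block put
\[
\tilde\eta_t=\eta_{t/\Delta-n},\qquad Z(t)=\int_{n\Delta}^tk(A_s,\tilde\eta_s)\,ds,
\]
and let $Z_n$ be the same integral over the whole block. Both are at most $\kappa\Delta$ in absolute value. Take independent fair signs $\sigma_n$, independent of $(A,\theta)$, and let $y_t=\nu+\sigma_n\tilde\eta_t$ on the $n$th block. There
\[
G^y(t)=G^\nu(t)\,e^{-\sigma_nZ(t)}\prod_{l<n}e^{-\sigma_lZ_l},\qquad M(A_t,y_t)\ge\sigma_nM(A_t,\tilde\eta_t).
\]
Averaging the inequality $\Phi(y)\le\varepsilon$ over the signs gives
\[
\varepsilon\ge-E\int_0^\theta G^\nu(t)\Big(\prod_{l<\lfloor t/\Delta\rfloor}\cosh Z_l\Big)\sinh Z(t)\;M(A_t,\tilde\eta_t)\,dt .
\]
The product lies between $1$ and $e^{\kappa^2\Delta t/2}\le1+C\Delta te^{\alpha t/2}$, and $\sinh Z(t)=Z(t)+O(\Delta^3)$. Since $G^\nu(t)\le e^{-\alpha t}$, we obtain
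\begin{equation}\label{signs}
\varepsilon\ge\Delta\,E[Y_\Delta]-C\Delta^2,\qquad Y_\Delta=-\frac1\Delta\int_0^\theta G^\nu(t)Z(t)M(A_t,\tilde\eta_t)\,dt .
\end{equation}

\emph{Step 5: conclusion.} Put $Y_0=\int_0^\theta G^\nu(t)\beta(A_t)dt$, so that $E[Y_0]=\int\beta\,dm$. For each realization, $Y_\Delta$ and $Y_0$ are bilinear in the $\mathbb R^F$-valued functions
\[
f(t)=k(A_t,\cdot),\qquad g(t)=1_{\{t<\theta\}}G^\nu(t)M(A_t,\cdot).
\]
By the Cauchy--Schwarz inequality on each block, and then over the blocks, these bilinear forms are bounded by $C\|e^{-\alpha t/2}f\|_{L^2}\|e^{\alpha t/2}g\|_{L^2}$ uniformly in $\Delta$. For continuous compactly supported $f$ and $g$, Riemann sums give $Y_\Delta\to Y_0$ as $\Delta\to0$. By density this holds whenever the two norms are finite. For our $f$ and $g$ the norms are bounded by a deterministic constant, so $E[Y_\Delta]\to\int\beta\,dm$. If $\varepsilon=0$, then \eqref{signs} gives $\int\beta\,dm\le0$, contradicting \eqref{occ}. Hence $\varepsilon>0$.

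Now let $A$ have switching rate at most $N$. If the $n$th block lies before $\theta$ and $A\equiv a$ on it, its contribution to each of $Y_\Delta$ and $Y_0$ is $\Delta G^\nu(n\Delta)\beta(a)+O(\Delta^2e^{-\alpha n\Delta})$. Blocks after $\theta$ contribute nothing. A block containing $\theta$ or a change of action contributes $O(\Delta e^{-\alpha n\Delta})$. The expected sum of $e^{-\alpha s}$ over the times $s$ of change is at most $\alpha\int_0^\infty e^{-\alpha t}N(1+t)dt=N(1+1/\alpha)$. Therefore $|E[Y_\Delta]-E[Y_0]|\le CN\Delta$.

If $\varepsilon\le\varepsilon_0$, then \eqref{occ} and \eqref{signs} give $\varepsilon\ge\Delta(c_0-C_1N\Delta)$ for a constant $C_1$. Enlarge $C_1$ so that $\Delta=c_0/(2C_1N)$ is admissible for every $N\ge1$. Then $\varepsilon\ge c_0^2/(4C_1N)$. If $\varepsilon>\varepsilon_0$, then $\varepsilon\ge\varepsilon_0/N$.
\end{proof}

We shall use a classical fact about finite matrix games \cite{BKS, GS}: an action that yields exactly the value against every optimal mixed action of the opponent has positive weight in some optimal mixed action. Thus, if $\val M=0$ and $\mu$ is unique, $\nu$ can be chosen with support exactly $V^0$.

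\begin{prop}\label{both}
Suppose that $U$ and $V$ are finite, $\val M=0$, and both $\mu$ and $\nu$ are unique. Then {\rm (P1)} and {\rm (P2)} hold together if and only if $k$ is additive on $\supp\mu\times\supp\nu$.
\end{prop}

\begin{proof}
By the fact just quoted, $U^0=\supp\mu$ and $V^0=\supp\nu$. Suppose $k$ is additive on $U^0\times V^0$. For $\eta,\eta'\in\mathcal T(V^0)$, $k(\cdot,\eta)$ is then constant on $U^0$, and $M(\mu,\eta')=0$. So $\Gamma^1$ vanishes on $\mathcal T(V^0)$. Likewise $\Gamma^2$ vanishes on $\mathcal T(U^0)$.

Conversely, assume (P1) and (P2), and put $\eta_b=\delta_b-\nu$, $\xi_a=\delta_a-\mu$. Since $M(a,\nu)=M(\mu,b)=0$ on $U^0\times V^0$,
\[
\sum_b\nu(b)\Gamma^1(\eta_b,\eta_b)=\sum_{a,b}\mu(a)\nu(b)k(a,b)M(a,b)=-\sum_a\mu(a)\Gamma^2(\xi_a,\xi_a).
\]
The left side is non-negative and the right side is non-positive. Hence $\Gamma^1(\eta_b,\eta_b)=0$ for all $b\in V^0$. These $\eta_b$ span $\mathcal T(V^0)$, so $\Gamma^1$ vanishes there by the Cauchy--Schwarz inequality. The map $\mathsf M$ in the proof of Proposition \ref{redraw} is onto, so $\mathsf K=0$. This says that $k(a,b)-k(a,b')$ does not depend on $a\in U^0$ for $b,b'\in V^0$, which is additivity.
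\end{proof}

We now restore the index $i$. Let $\pi^{1*}$ and $\pi^{2*}$ be the renewal strategies with the constant relaxed paths $\mu_i$ and $\nu_i$. Put $\Lambda(i)=5\kappa_i(1+\|M_i\|/\alpha)$ and
\[
S_1=\{i:u(i)<\psi_1(i),\ \val M_i=0\},\qquad S_2=\{i:u(i)>\psi_2(i),\ \val M_i=0\}.
\]
By \eqref{dpi}, $S_1\cap S_2$ is the continuation region $\{\psi_2<u<\psi_1\}$. We can now state the main theorem.

\begin{theorem}\label{main}
Assume {\bf (B1)} and {\bf (B2)}.

\noindent{\rm (i)} The function $u$ is the only solution of \eqref{dpi} and is the value of the game. The pair $(\pi^{1*},\pi^{2*})$ is a saddle point equilibrium.

\noindent{\rm (ii)} For every $N\ge1$, each player has a $1/N$-optimal ordinary renewal strategy that redraws its action at rate at most $N\Lambda(i)$ in state $i$. In particular, the game restricted to ordinary strategies also has the value $u$.

\noindent{\rm (iii)} If the exit rate at every state $i$ is additive on $U_i\times V_i$, there is a saddle point equilibrium in ordinary renewal strategies, each of which changes its action at most once between consecutive jumps. If additivity fails at some state, there are bounded non-negative $r,\psi_1,\psi_2$ with $\psi_2<\psi_1$, satisfying the assumptions with the same $q$ and $\alpha$, for which player $I$ has no optimal ordinary strategy.

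\noindent{\rm (iv)} Let the action sets be finite, and let $\mu_i$ be unique for every $i\in S_1$. Then player $I$ has an optimal ordinary strategy if and only if {\rm (P1)} holds at every $i\in S_1$. In that case she has an optimal ordinary renewal strategy that redraws at a bounded rate in each state. If {\rm (P1)} fails at $i\in S_1$, there is $c>0$ such that, for all $N\ge1$, every ordinary strategy whose first path from $i$ has switching rate at most $N$ loses at least $c/N$ from $i$. The same holds for player $II$ with $\nu_i$, $S_2$ and {\rm (P2)}.

\noindent{\rm (v)} Let the action sets be finite, and let $\mu_i$ be unique on $S_1$ and $\nu_i$ unique on $S_2$. A saddle point equilibrium in ordinary strategies exists if and only if the exit rate is additive on $\supp\mu_i\times\supp\nu_i$ at every state of the continuation region, {\rm (P1)} holds on $S_1\setminus S_2$, and {\rm (P2)} holds on $S_2\setminus S_1$.

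The negative assertions in {\rm (iii)--(v)} remain true when the opponent is confined to ordinary strategies.
\end{theorem}

\begin{proof}
(i) Where $u(i)<\psi_1(i)$ we have $M_i(\mu_i,\cdot)\le\val M_i\le0$, so the constant path $\mu_i$ satisfies \eqref{local} with $\varepsilon=0$. The symmetric statement holds for $\nu_i$. By Proposition \ref{sum},
\[
J(\cdot,\pi^{1*},\pi^2)\le u\le J(\cdot,\pi^1,\pi^{2*})\quad\text{for all }\pi^1,\pi^2 .
\]
So $u$ is the value and both strategies are optimal. As $u$ was an arbitrary solution, uniqueness follows.

(ii) In state $i$ use $A^\lambda$ with $\lambda=4N\kappa_i(1+\|M_i\|/\alpha)$. Its redrawing rate is at most $\lambda+\kappa_i\le N\Lambda(i)$, and $4\kappa_i\|M_i\|/\lambda\le\alpha/N$. Proposition \ref{redraw}(a) gives \eqref{local} with $\varepsilon=1/N$, and Proposition \ref{sum} applies.

For the negative assertions we need one more observation. Let $u(i)<\psi_1(i)$, let $\pi^1$ be ordinary, and let $(A,\theta)$ be its random choice for the first sojourn from $i$. Let player $II$ use a deterministic ordinary path $y$ during that sojourn, without stopping, and her strategy from (ii) with parameter $N'$ afterwards. The term $n=0$ in \eqref{tele} is the quantity $\Phi(y)$ of Proposition \ref{lower}, with $d=\psi_1(i)-u(i)$. As in the proof of Proposition \ref{sum}, the other terms sum to at least $-1/N'$. Letting $N'\to\infty$ gives
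\begin{equation}\label{first}
\sup_{\pi^2\ \mathrm{ordinary}}J(i,\pi^1,\pi^2)-u(i)\ge\sup_{y\ \mathrm{ordinary}}\Phi(y).
\end{equation}

(iii) The first assertion follows from Propositions \ref{one} and \ref{sum}. If additivity fails at $i$, there are actions $a_1,a_2,b_1,b_2$ with
\[
\chi:=k_i(a_1,b_1)-k_i(a_1,b_2)-k_i(a_2,b_1)+k_i(a_2,b_2)<0 .
\]
Choose continuous $f,g$ with $f(a_1)=g(b_1)=1$ and $f(a_2)=g(b_2)=-1$. Put
\[
M(a,b)=f(a)g(b)+\operatorname{dist}(a,\{a_1,a_2\})-\operatorname{dist}(b,\{b_1,b_2\}).
\]
This game has value $0$, and the uniform distributions $\mu$ on $\{a_1,a_2\}$ and $\nu$ on $\{b_1,b_2\}$ are optimal. Testing against $\nu$ shows that any optimal mixed action of player $I$ is supported on $\{a_1,a_2\}$. Testing against $b_1$ and $b_2$ then shows that it equals $\mu$. For $\eta=\delta_{b_1}-\delta_{b_2}$ we have $\Gamma^1(\eta,\eta)=\chi<0$.

Let $K=1+\|M\|/\alpha$, $\psi_1=K+1$, $\psi_2=K-1$, $r(i,\cdot)=\alpha K+M$, and $r(j,\cdot)=\alpha K$ for $j\ne i$. Since the original $W$ is at least $1$, (B1) and (B2) hold for these pay-offs with a large constant in place of $W$. The solution of \eqref{dpi} is $u\equiv K$, and $M_i=M$. By Proposition \ref{lower} and \eqref{first}, every ordinary strategy of player $I$ has a positive loss from $i$.

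(iv) Suppose (P1) holds on $S_1$, and let $u(i)<\psi_1(i)$. For large $\lambda$ the path $A^\lambda$ satisfies \eqref{local} with $\varepsilon=0$. This follows from Proposition \ref{redraw}(b) if $i\in S_1$, and from Proposition \ref{redraw}(a) if $\val M_i<0$. By Proposition \ref{sum} the resulting renewal strategy is optimal. If (P1) fails at $i\in S_1$, choose $\nu_i$ with support $V^0$; this does not affect $\Gamma^1$. Proposition \ref{lower} and \eqref{first} give both a positive loss for every ordinary strategy and the bound $c/N$. The proof for player $II$ is symmetric, with $d=u(i)-\psi_2(i)$.

(v) Apply (iv) to both players and use Proposition \ref{both} on $S_1\cap S_2$.
\end{proof}

\begin{remark}\label{compare}
The hypotheses of \cite{PS}, and also those of \cite{GZ}, imply ours. Write $Qf(i)=\sum_jq(j|i,a,b)f(j)$. Suppose there are $W_0,W_1\ge1$, $0<\alpha_0<\alpha$ and $c>0$ such that, for all states and actions,
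\begin{equation}\label{lyap}
QW_0\le\alpha_0W_0,\quad|r|,|\psi_1|,|\psi_2|\le cW_0,\quad q(i)W_0(i)\le W_1(i),\quad QW_1\le cW_1 .
\end{equation}
Then (B1)(i) holds with $W$ a multiple of $W_0$. To check (B1)(ii), fix actions $(a_i,b_i)$ and let $P_sf(i)=E_i[e^{-sT_1}f(X_{T_1})]$ for the corresponding chain. We have $P_{\alpha_0}W_0\le W_0$. For $s=1+\max\{\alpha_0,c\}$, the function $Z=sW_0+W_1$ satisfies $(s-Q)Z\ge Z\ge(s+q(\cdot))W_0$. Hence $Z\ge W_0+P_sZ$, and so $\sum_nP_s^nW_0\le Z$. If $0\le w\le W_0$ and $Qw=\alpha w$, splitting according to whether $T_n\le t$ gives
\[
w=P_\alpha^nw\le e^{st}P_s^nW_0+e^{-(\alpha-\alpha_0)t}W_0 .
\]
Letting $n\to\infty$ and then $t\to\infty$, we get $w=0$.

In the notation of \cite{PS}, \eqref{lyap} holds with $\alpha_0=\alpha/2$, $W_0=1+\sum_n\alpha_0^{-n}w_n$, and $W_1$ a multiple of $\tilde W+W_0$. In the notation of \cite{GZ}, it holds with $\alpha_0=c_0$, $W_0=V_0+b_0/c_0$, and $W_1$ a multiple of $V_1$. In both cases (B2) follows from the continuity assumed there and Dini's theorem.
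\end{remark}

\begin{remark}
For bounded pay-offs, (B1)(ii) with constant $W$ cannot be weakened. Given $(a_i,b_i)$, take $\psi_1=2$, $\psi_2=0$ and
\[
r(i,a,b)=\alpha+\min\{1,\operatorname{dist}(a,a_i)\}-\min\{1,\operatorname{dist}(b,b_i)\}.
\]
Then $u\equiv1$ solves \eqref{dpi}, with $\mu_i=a_i$ and $\nu_i=b_i$. Conclusion (i) for this game reads $1=1-E_i[e^{-\alpha T_\infty}]$. So it forces non-explosion, and then every bounded solution of $Qw=\alpha w$ satisfies $w=P_\alpha^nw\to0$.
\end{remark}

\begin{remark}
As in the proof of (iii), any continuous $M$ with value $0$ can be realized at a continuation state. Two instances are worth noting.

First, let $U=V=\{1,2\}$ and $M(a,b)=(-1)^{a+b}$, and let $k(a,b)=c_a$ with $c_1\ne c_2$. If player $I$ draws an action with probabilities $p_1,p_2$ and holds it until the jump, she loses at least $\int_0^\infty|p_1e^{-c_1t}-p_2e^{-c_2t}|\,dt>0$. So the one change of action in (iii) cannot be dispensed with.

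Second, let $U=V=\mathbb Z/3\mathbb Z$, $M(a,b)=1_{\{a=b\}}-\frac13$ and $k(a,b)=\alpha+1_{\{a=b+1\}}$. The optimal mixed actions are unique and uniform, and
\[
\Gamma^1(\eta,\eta')=\tfrac13\sum_a\eta(a-1)\eta'(a),\qquad\Gamma^2(\xi,\xi')=-\tfrac13\sum_b\xi(b+1)\xi'(b).
\]
Neither form is symmetric on measures of mass zero, so neither player has an optimal ordinary strategy.
\end{remark}

\section{Example}

Packets arrive at a transmitter at rate $1$, and the state $i\in\{0,1,\dots\}$ is the number of packets waiting. When $i\ge1$, player $I$ sends on a channel $a\in\{1,2\}$ and player $II$ jams a channel $b\in\{1,2\}$. There is no choice to make in state $0$. Each packet leaves at rate $2$ while the channel in use is free, and no packet leaves while it is jammed. Thus
\[
q(i+1|i,a,b)=1,\qquad q(i-1|i,a,b)=2i\,1_{\{a\ne b\}} .
\]
Player $I$ pays the holding cost $r(i,a,b)=i$ and can close the link at the price $\psi_1=1$. Player $II$ can withdraw with $\psi_2=0$. Let $\alpha=1$. Then \eqref{lyap} holds with $\alpha_0=\frac12$, $W_0(i)=i+2$ and $W_1=2W_0^2$.

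Take $u(0)=\frac25$, $u(1)=\frac45$ and $u(i)=1$ for $i\ge2$. Then
\[
M_0=0,\qquad M_1=\tfrac25-\tfrac45\,1_{\{a\ne b\}},\qquad M_2=1-\tfrac45\,1_{\{a\ne b\}},\qquad M_i=i-1\quad(i\ge3).
\]
These games have values $0$, $0$, $\frac35$ and $i-1$. So $u$ solves \eqref{dpi} and is the value, and $S_1=S_2=\{0,1\}$. In state $1$ the only optimal mixed action of either player is the uniform one. For $\eta=\delta_1-\delta_2$,
\[
\Gamma^1(\eta,\eta)=-\tfrac85,\qquad\Gamma^2(\eta,\eta)=\tfrac85 .
\]
By Theorem \ref{main}(iv) the jammer has an optimal ordinary strategy, while the transmitter has none. By (ii) and (iv), the transmitter's least loss from state $1$ with switching rate at most $N$ is of exact order $1/N$. The relaxed saddle point prescribes the same mixed action to both players and does not reveal this difference.

Now suppose instead that each packet is sent at a rate $s_a\in(0,\frac12]$ that depends on the channel, and that a jammed attempt adds a repair packet to the queue:
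\[
q(i-1|i,a,b)=s_ai\,1_{\{a\ne b\}},\qquad q(i+1|i,a,b)=1+s_ai\,1_{\{a=b\}} .
\]
The same $W_0$ and $W_1$ satisfy \eqref{lyap}. The two actions still interact in each transition rate, but the exit rate $1+s_ai$ is additive. By Theorem \ref{main}(iii) there is an exact saddle point in which each player draws a channel after every jump and changes it at most once before the next.

\end{document}
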